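# Beyond Order Preservation: The Limit of Feature Reweighting for Diffuse Signals in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a label noise transition matrix from nearest neighbors relies on neighbors sharing a clean label. Zhu, Wang and Liu (2022) promote this by weighting each feature with its $f$-mutual information with the noisy label. We determine how far this can be improved in two models where the signal is spread diffusely over many coordinates of Gaussian noise. We compare against all similarities that are invariant under sign changes of the features and chosen independently of the searched sample. This covers every diagonal reweighting by an oracle.

Let $\mathbf I$ be the vector of clean per-feature mutual informations, $N$ the sample size, and $\kappa\sim\sqrt{8\ln N}\,\|\mathbf I\|_2$. For two balanced classes with conditionally independent features and bounded $\kappa$, the best probability of agreeing with the nearest neighbor is $(1+\tanh\kappa)/2+o(1)$. For whitened features and a fixed number of classes, $\kappa\to0$ and the best advantage over chance is $(1+o(1))\kappa$. Shannon mutual information weights attain both limits, and for two classes they do so from noisy labels. Total-variation weights can stay at chance where Shannon weights exceed 99.7% agreement. We also give a separable task in dimension $d$ on which the whole comparison class stays at chance when $\ln N=o(d)$, while a rank-one weight matrix learned from $n\gg d$ noisy examples succeeds.

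## 1. Introduction

Loss correction and other methods for noisy labels need the transition matrix $T$ from clean to observed labels. The HOC estimator (Zhu, Song and Liu, 2021) recovers $T$ without training, provided that each instance has the same clean label as its two nearest neighbors. This *clusterability* condition is hard to meet when informative and uninformative directions are mixed.

Zhu, Wang and Liu (2022), henceforth ZWL, propose to whiten the features and weight each coordinate by its $f$-mutual information ($f$-MI) with the noisy label. For two classes, they prove that noise preserves the order of these weights exactly for total variation (TV), and up to an additive gap for KL divergence. They support the next step, from well-ordered weights to clusterability, with examples and experiments.

This leaves open how much clusterability the weights provide, and whether a better divergence, activation function or distance could provide more. We answer both questions with sharp constants for diffuse signals in Gaussian noise, under the assumptions of Section 2.3. The contributions are as follows.

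- We find the largest nearest-neighbor label agreement available to any sign-invariant similarity fixed before the search (Theorem 4.1). The similarity need not be a metric, additive or continuous.
- We prove that ZWL's KL weights attain this ceiling under every invertible binary noise matrix. For more classes, we bound their loss in terms of the noise (Corollary 4.3).
- We turn the ceiling into an error floor for solutions of HOC's first- and second-order equations (Corollary 4.4).
- We show that exact order preservation is compatible with chance-level agreement, and that off-diagonal weights can save exponentially many samples (Section 5).

### 1.1. Related Works

Mutual-information weights for nearest neighbors are an old heuristic (Wettschereck et al., 1997; Han et al., 1999). ZWL's analysis under noise builds on Wei and Liu (2021). The degradation of neighbors in high dimension is well known for particular distances (Beyer et al., 1999; Hall et al., 2005; Ghosh et al., 2024). In fixed dimension, Samworth (2012) optimizes the weights of the neighbors' votes, and Noh et al. (2010) choose a local metric to reduce finite-sample bias. To our knowledge, earlier work gives neither a sharp bound over all sign-invariant similarities nor a matching optimality theorem for mutual-information weights.

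Our whitened model is that of non-Gaussian component analysis (Blanchard et al., 2006), where moment matching is a standard source of lower bounds (Diakonikolas et al., 2017). Averaging over the symmetries of a method is also an established technique (Ng, 2004; Abbe and Boix-Adserà, 2022). We use the link between entropy contraction and hypercontractivity (Ahlswede and Gács, 1976), Lindeberg replacement, and textbook concentration inequalities (Boucheron et al., 2013).

## 2. Preliminaries

### 2.1. Noisy Labels and Clusterability

**Clean/noisy distribution.** The feature vector is $Z\in\mathbb R^d$. The clean label $Y$ takes $K$ values with probabilities $\pi_i>0$. The noisy label satisfies $\mathbb P(\widetilde Y=j\mid Y=i,Z)=T_{ij}$ for a fixed invertible $T$ with rows $T_i$. Its law is $\widetilde\pi$. For two classes we use labels $\pm1$, write $e_1,e_2$ for the flip rates, and assume $\rho=1-e_1-e_2>0$.

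**Neighbor advantage.** Draw a query $(Z,Y)$ and $N$ candidates $(Z^n,Y^n)$ independently. A *similarity* is a measurable function $S:\mathbb R^d\times\mathbb R^d\to\mathbb R$. The neighbor $(Z^*,Y^*)$ is the candidate maximizing $S(Z,Z^n)$, with ties broken uniformly. Define

$$\mathsf{Adv}(S)=\sum_i\mathbb P(Y^*=i\mid Y=i)-1.$$

Clusterability requires $\mathsf{Adv}=K-1$, while independent labels give $0$. For two balanced classes, $\mathsf{Adv}=\mathbb E[YY^*]=2\mathbb P(Y^*=Y)-1$.

### 2.2. The Existing Reweighting Approach

For a positive semidefinite matrix $W$, ZWL use the soft cosine

$$\mathsf{Sim}_W(z,x)=\frac{z^\top Wx}{\sqrt{z^\top Wz}\,\sqrt{x^\top Wx}}.$$

Their Algorithm 2 takes $W=\operatorname{diag}(w)$ with $w_\mu=I_f(Z_\mu;\widetilde Y)$. We write $\mathsf{Sim}_w$ for the diagonal case and $\circ$ for the entrywise product.

**Definition 2.1 (Sign invariance).** A similarity is *sign-invariant* if $S(\sigma\circ z,\sigma\circ x)=S(z,x)$ for all $\sigma\in\{\pm1\}^d$.

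Every $\mathsf{Sim}_w$ is sign-invariant. So are weighted $\ell_p$ distances and radial kernels on any subset of the features.

**Problem statement.** We seek the supremum of $\mathsf{Adv}(S)$ over sign-invariant $S$. The similarity may depend on the clean distribution and on independent data, but not on the sample being searched. Whitening and $f$-MI are taken at the population level, as in ZWL's analysis.

### 2.3. Two Models of Lower-Quality Features

The models correspond to ZWL's variants with and without whitening, which they label A and X. Below, $G$ is an independent standard Gaussian vector and $\gamma$ is standard Gaussian measure.

**Model A (whitened).** Fix $K$, $\pi$ and an informative vector $V\in\mathbb R^r$ with mean zero and identity covariance. Given $Y=i$, it has density $p_i$ with respect to $\gamma$. Each $p_i$ is bounded and has bounded continuous derivatives through order six. With $b_i=\mathbb E[V\mid Y=i]$, assume that $B=\sum_i\pi_ib_ib_i^\top$ is nonsingular. The features are

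$$Z=UV+(I_d-UU^\top)G,$$

where $U\in\mathbb R^{d\times r}$ has orthonormal columns and rows $u_\mu$.

This includes whitened Gaussian mixtures with a common covariance and fixed Mahalanobis distances between the means. It also includes perfectly separable classes. Every $U$ can arise from ZWL's whitening: rescale the coordinates of $Z$ by distinct positive factors to obtain the raw features.

**Model X (conditionally independent).** The label is uniform on $\{\pm1\}$, and $Z=Ym+G$ for some $m\in\mathbb R^d$.

All limits are as $N\to\infty$, with $d$, $U$, $m$ and $S$ allowed to vary. Put

$$L=\ln N,\qquad a_\mu=\operatorname{Var}(\mathbb E[Z_\mu\mid Y]),\qquad \kappa=\sqrt{2L}\,\|a\|_2.$$

Thus $a_\mu=u_\mu^\top Bu_\mu\asymp|u_\mu|^2$ in Model A, and $a_\mu=m_\mu^2$ in Model X.

**Definition 2.2 (Diffuse vector).** A sequence of nonzero, nonnegative vectors $w$ is *diffuse* if $\sqrt L\,\|w\|_\infty/\|w\|_2\to0$.

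A vector with $k$ equal nonzero entries is diffuse exactly when $k\gg\ln N$.

**Standing assumptions.** Throughout, $a$ is diffuse, and in Model X the parameter $\kappa$ is bounded.

Diffuseness is equivalent to

$$L\|a\|_\infty=o(\kappa).\tag{1}$$

In Model A, $\|a\|_1=\operatorname{tr}B\le r$. Hence $\|a\|_2\le r\|a\|_\infty/\|a\|_2$, and $\kappa\to0$. In Model X, if $\kappa$ stays away from zero, then $\|m\|_2^2\ge\kappa^2/(2L\|a\|_\infty)\to\infty$. The Bayes error then vanishes, although every single feature is weak.

## 3. A Sign-Averaging Approach

We reduce the advantage of an arbitrary sign-invariant similarity to one bilinear statistic. The lemmas are proved in the Appendix.

### 3.1. Randomize the Signs

Multiply every feature vector by one uniformly random $\sigma\in\{\pm1\}^d$. For sign-invariant $S$, this leaves the law of $(Y,Y^*)$ unchanged. The candidates now depend on one another through $\sigma$. We compare them with a *reference experiment* in which they are independent given the query.

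- **Model A.** The query and the candidates are independent standard Gaussian vectors.
- **Model X.** The query is $Z=\sigma\circ m+G$. Given $Z=z$, put $\theta_\mu=\tanh(m_\mu z_\mu)$. For $j=\pm1$, let $Q_j$ be the law of $\tau\circ m+G$, where the $\tau_\mu$ are independent signs with means $j\theta_\mu$. Each candidate independently receives a uniform label $j$ and a feature vector from $Q_j$.

Write $\mathbb E_0$ for expectation in the reference experiment. Define

$$H_n=\sum_\mu a_\mu Z_\mu Z^n_\mu,\qquad \mathsf{eff}(w)=\frac{\langle w,a\rangle}{\|w\|_2\|a\|_2},$$

and let $H_*$ be the value of $H_n$ at the neighbor.

**Lemma 3.1.** In either reference experiment, $\max_n|H_n|\le(1+o_P(1))\kappa$. If $w$ is diffuse and $S=\mathsf{Sim}_w$, then $H_*=(\mathsf{eff}(w)+o_P(1))\kappa$.

### 3.2. One Statistic Determines the Advantage

A neighbor is selected from a region of probability about $1/N$. Since $S$ is arbitrary, that region can have any shape. The main work is to show that its probability barely depends on $\sigma$, in relative terms. This gives the following two reductions.

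**Lemma 3.2.** In Model A, uniformly over sign-invariant $S$,

$$\mathsf{Adv}(S)=\mathbb E_0H_*+o(\kappa),\qquad \mathbb P(Y=i,Y^*=j)=\pi_i\pi_j+O(\kappa).$$

**Lemma 3.3.** In Model X, uniformly over sign-invariant $S$,

$$\mathsf{Adv}(S)=\mathbb E_0\tanh H_*+o(1).$$

## 4. Theoretical Guarantees

### 4.1. Reweighting Has a Sharp Ceiling

**Theorem 4.1.** Let $a$ and $w$ be diffuse, and take suprema over all sign-invariant similarities.

(a) In Model A, $\kappa\to0$ and

$$\sup_S\mathsf{Adv}(S)=(1+o(1))\kappa,\qquad \mathsf{Adv}(\mathsf{Sim}_w)=(\mathsf{eff}(w)+o(1))\kappa.$$

(b) In Model X with bounded $\kappa$,

$$\sup_S\mathsf{Adv}(S)=\tanh\kappa+o(1),\qquad \mathsf{Adv}(\mathsf{Sim}_w)=\tanh\big(\mathsf{eff}(w)\,\kappa\big)+o(1).$$

*Proof.* In the reference experiment for Model A, the $H_n$ are conditionally Gaussian with variance $\|a\circ Z\|_2^2$. Therefore

$$\mathbb E_0\max_nH_n\le\sqrt{2L}\,\mathbb E_0\|a\circ Z\|_2\le\kappa,\qquad \mathbb E_0\max_nH_n^2=O(\kappa^2).$$

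The first bound and Lemma 3.2 give the upper bound in (a). The second makes $H_*/\kappa$ uniformly integrable, so Lemmas 3.1 and 3.2 give the formula for $\mathsf{Sim}_w$. The corresponding claims in (b) follow from Lemmas 3.1 and 3.3, because $\tanh$ is increasing, bounded and Lipschitz. In both models, $w=a$ attains the upper bound. ∎

### 4.2. KL Divergence Attains the Ceiling

Let $\widetilde a_\mu=\operatorname{Var}(\mathbb E[Z_\mu\mid\widetilde Y])$, and measure information in nats.

**Lemma 4.2.** In both models, uniformly in $\mu$,

$$I(Z_\mu;\widetilde Y)=(1+o(1))\,\widetilde a_\mu/2.$$

If $K=2$, then also $I_{\rm TV}(Z_\mu;\widetilde Y)=(c+o(1))\sqrt{a_\mu}$, where $c>0$ depends only on $\pi$ and $T$.

Taking $T$ to be the identity gives $\kappa\sim\sqrt{8\ln N}\,\|\mathbf I\|_2$, where $\mathbf I_\mu=I(Z_\mu;Y)$.

Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\operatorname{Var}(\mathbb E[h(Y)\mid\widetilde Y])/\operatorname{Var}h(Y)$ over nonconstant $h$. Both are positive because $T$ is invertible.

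**Corollary 4.3.** In both models, the weights $w_\mu=I(Z_\mu;\widetilde Y)$ are diffuse and satisfy

$$\mathsf{eff}(w)\ge\frac{2\sqrt{\lambda_-\lambda_+}}{\lambda_-+\lambda_+}-o(1).$$

They attain the ceiling in Theorem 4.1 whenever $\lambda_-=\lambda_+$. This holds for every binary $T$, for clean labels, and for symmetric noise on balanced classes.

*Proof.* Taking $h(i)=\mathbb E[Z_\mu\mid Y=i]$ gives $\lambda_-a_\mu\le\widetilde a_\mu\le\lambda_+a_\mu$, so $\widetilde a$ is diffuse. Summing $(\widetilde a_\mu-\lambda_-a_\mu)(\lambda_+a_\mu-\widetilde a_\mu)\ge0$ gives the classical reverse Cauchy–Schwarz bound

$$(\lambda_-+\lambda_+)\langle\widetilde a,a\rangle\ge\|\widetilde a\|_2^2+\lambda_-\lambda_+\|a\|_2^2\ge2\sqrt{\lambda_-\lambda_+}\,\|\widetilde a\|_2\|a\|_2.$$

Now apply Lemma 4.2. For $K=2$, the centered functions $h$ form a line, so $\lambda_-=\lambda_+$. In the other two cases, conditional expectation acts on centered functions as a scalar. ∎

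In these cases, no change of divergence, activation function or sign-invariant distance improves the leading term. In Model A, this optimal advantage still tends to zero.

### 4.3. The Ceiling Limits the Consensus Equations

HOC fits a prior $\widehat p$ and a stochastic matrix $\widehat T$ to label patterns among neighbors. Let $C_{jk}=\mathbb P(\widetilde Y=j,\widetilde Y^*=k)$. Call a possibly random pair $(\widehat p,\widehat T)$ a *consensus fit* if

$$\mathbb E[\widehat T^\top\widehat p]-\widetilde\pi\to0,\qquad \mathbb E[\widehat T^\top\operatorname{diag}(\widehat p)\widehat T]-C\to0.$$

This holds whenever the pair solves HOC's first- and second-order equations up to $o_P(1)$, using either the true pattern probabilities or their empirical frequencies. Following ZWL, put $\mathsf{Error}=\sum_{ij}|T_{ij}-\widehat T_{ij}|/(2K)$.

**Corollary 4.4.** Consider a consensus fit for any sign-invariant similarity.

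(a) In Model A, if all $\widehat p_i$ are bounded below by a positive constant, every row of $\widehat T$ tends to $\widetilde\pi$ in probability. For $K=2$, the error tends to $\rho/2$.

(b) In Model X, if $\widehat p$ is set to the true prior, then

$$\mathbb E\,\mathsf{Error}\ge\frac\rho2\left(1-\sqrt{\tanh\kappa}\right)-o(1).$$

*Proof.* Expanding the square and using the two fitting conditions gives

$$\mathbb E\sum_i\widehat p_i\|\widehat T_i-\widetilde\pi\|_2^2=\operatorname{tr}C-\|\widetilde\pi\|_2^2+o(1).\tag{2}$$

Here $\operatorname{tr}C=\mathbb E\langle T_Y,T_{Y^*}\rangle$. In Model A, the right side of (2) tends to zero by Lemma 3.2. For two classes, $\sum_i\|T_i-\widetilde\pi\|_1=2\rho$. This proves (a).

In Model X, $T_y=\widetilde\pi+\frac{y\rho}{2}(1,-1)$. Negating all features and labels shows that $\mathbb EY^*=0$. The right side of (2) is therefore $\rho^2\mathsf{Adv}(S)/2+o(1)$. The left side is at least $\mathbb E\widehat\rho^{\,2}/2$, where $\widehat\rho=1-\widehat e_1-\widehat e_2$. Theorem 4.1 gives $\mathbb E\widehat\rho\le\rho\sqrt{\tanh\kappa}+o(1)$. Finally, $\mathsf{Error}\ge(\rho-\widehat\rho)/2$. ∎

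**Remark 4.5.** At flip rates $0.3$, the limit in (a) is $0.2$, which is ZWL's random-guess baseline.

## 5. Evaluations

We evaluate the formulas on two explicit families. The values are limits derived from the theorems.

### 5.1. Preserving the Order Is Not Sufficient

In Model X, let $d$ be a square with $\ln N=o(\sqrt d)$. Set $a_\mu=\beta d^{1/3}$ on $\sqrt d$ coordinates and $a_\mu=\beta$ on the rest, with $\beta$ chosen so that $\kappa=3$. Then

$$\|a\|_1\sim\beta d,\qquad \|a\|_2\sim\beta d^{7/12},\qquad \sum_\mu a_\mu^{3/2}\sim2\beta^{3/2}d.$$

The vectors $\mathbf 1$, $\sqrt a$ and $a$ are all diffuse. Theorem 4.1 and Lemma 4.2 give the following values under any fixed noise with $\rho>0$.

| Weights | $\mathsf{eff}(w)$ | Limit of $\mathbb P(Y^*=Y)$ |
|---|---|---|
| Uniform | $\sim d^{-1/12}$ | $1/2$ |
| Noisy TV information | $\sim2d^{-1/12}$ | $1/2$ |
| Noisy KL information | $\to1$ | $(1+\tanh3)/2>0.997$ |

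Both divergences order the features correctly. The whole difference comes from the sizes of the weights.

### 5.2. Off-Diagonal Weights Save Exponentially Many Samples

In Model A, take two balanced classes and $r=1$. Let $V=Y\xi$, where $\xi$ is independent of $Y$, has a smooth density supported in $[1/2,2]$, and satisfies $\mathbb E\xi^2=1$. Let $U=u$ have entries $\pm d^{-1/2}$. The classes are linearly separable with margin $1/2$.

**Proposition 5.1.** On this task:

(a) If $\ln N=o(d)$, every sign-invariant similarity has $\mathsf{Adv}\le(1+o(1))\sqrt{2\ln N/d}\to0$.

(b) Let $v$ be the average of $\widetilde YZ$ over $n$ independent pilot examples. With $W=vv^\top$, the query and its two nearest neighbors share a clean label with probability at least $1-48d/(\rho^2n)-4/N$.

*Proof.* Put $b=\mathbb E\xi\in[1/2,1]$. Then $a_\mu=b^2/d$, and Theorem 4.1 gives (a).

For (b), $\mathbb Ev=\rho bu$ and $\mathbb E\|v-\rho bu\|_2^2\le d/n$. A fresh point has $\operatorname{sign}\langle v,Z\rangle\ne Y$ only if $|\langle v-\rho bu,Z\rangle|\ge\rho/4$. Since $Z$ is white, this has probability at most $16d/(\rho^2n)$.

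The soft cosine equals $\operatorname{sign}\langle v,z\rangle\operatorname{sign}\langle v,x\rangle$, so it splits the $N+1$ points into two groups. By exchangeability, treat the query as a uniformly chosen point. Its group has fewer than three members with probability at most $4/N$. Otherwise, its neighbors are drawn uniformly from the rest of its group, and each point fills each of the three roles with probability at most $1/(N+1)$. A union bound over the roles proves (b). ∎

The matrix $vv^\top$ estimates a multiple of the matrix with entries $\operatorname{sign}(u_\mu u_\nu)\sqrt{\mathbf I_\mu\mathbf I_\nu}$. ZWL start from the same magnitudes but multiply them by feature correlations, which whitening makes zero off the diagonal. On this task, the gap comes from discarding those signed entries.

## 6. Conclusions

For diffuse signals in our two models, KL reweighting is asymptotically optimal among sign-invariant similarities, including under binary label noise. Its performance is governed by $\sqrt{\ln N}\,\|\mathbf I\|_2$, so more data helps very slowly.

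These results are consistent with ZWL's empirical gains, since principal components can concentrate the signal on a few coordinates and so break diffuseness. We do not bound general estimators of $T$, votes over many neighbors, or similarities tuned on the searched sample. Sharp constants for non-diffuse signals and non-Gaussian noise remain open.

## References

- Abbe, E. and Boix-Adserà, E. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.
- Ahlswede, R. and Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.
- Beyer, K., Goldstein, J., Ramakrishnan, R. and Shaft, U. When is "nearest neighbor" meaningful? *ICDT*, 1999.
- Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 2006.
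- Boucheron, S., Lugosi, G. and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Diakonikolas, I., Kane, D. and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Ghosh, A., Ghoshal, D., Banerjee, B. and Ghosh, A. K. On high-dimensional modifications of the nearest neighbor classifier. arXiv:2407.05145, 2024.
- Hall, P., Marron, J. S. and Neeman, A. Geometric representation of high dimension, low sample size data. *JRSS B*, 2005.
- Han, E.-H., Karypis, G. and Kumar, V. Text categorization using weight adjusted k-nearest neighbor classification. University of Minnesota, TR 99-019, 1999.
- Ng, A. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.
- Noh, Y.-K., Zhang, B.-T. and Lee, D. Generative local metric learning for nearest neighbor classification. *NeurIPS*, 2010.
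- Samworth, R. Optimal weighted nearest neighbour classifiers. *Annals of Statistics*, 2012.
- Wei, J. and Liu, Y. When optimizing $f$-divergence is robust with label noise. *ICLR*, 2021.
- Wettschereck, D., Aha, D. and Mohri, T. A review and empirical evaluation of feature weighting methods for a class of lazy learning algorithms. *Artificial Intelligence Review*, 1997.
- Zhu, Z., Song, Y. and Liu, Y. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.
- Zhu, Z., Wang, J. and Liu, Y. Beyond images: Label noise transition matrix estimation for tasks with lower-quality features. *ICML*, 2022. arXiv:2202.01273.

## Appendix A. Proofs

Constants depend only on the fixed model parameters. The arguments apply to any sequence of similarities, so the error terms are uniform in $S$.

**Ranks.** Give each candidate an independent uniform mark to break ties, and regard the mark as part of the candidate. Fix a query and let $Q$ be the reference law of a candidate. Let $R(x)$ be $N$ times the $Q$-probability that a fresh candidate beats $x$. Under $Q$, the rank $R$ is uniform on $[0,N]$.

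If the candidates are i.i.d. from $P\ll Q$, the neighbor almost surely has the smallest rank. Its law is

$$N\left(1-\frac{F(R(x))}{N}\right)^{N-1}P(dx),\qquad F(t)=N\,P(R<t).\tag{3}$$

### A.1. Proof for Lemma 3.1

Normalize $\|w\|_2=1$. For the first claim, take $w=a/\|a\|_2$.

**Typical queries.** In both reference experiments, the query has independent coordinates with second moments $1+o(1)$ and bounded fourth moments. By diffuseness and Chebyshev's inequality, the following hold in probability:

$$\frac{\|a\circ z\|_2}{\|a\|_2}\to1,\qquad \|w\circ z\|_2\to1,\qquad \frac{\langle a\circ z,w\circ z\rangle}{\|a\|_2}-\mathsf{eff}(w)\to0.\tag{4}$$

In Model X we also have $\max_\mu|m_\mu z_\mu|\to0$ in probability, because $\sum_\mu\mathbb E_0(m_\mu Z_\mu)^4=O(\|a\|_2^2)\to0$. Call a deterministic sequence of queries *typical* if it satisfies these limits. It suffices to work conditionally on any such sequence.

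**Projections.** Write $Z^n=G^n+E^n$, with $E^n=0$ in Model A and $E^n=\tau^n\circ m$ in Model X. Let $e$ be a deterministic unit vector. In Model X, given the candidate's label, $\langle e,E^n\rangle$ has mean at most $\|\theta\circ m\|_2\le\|a\circ z\|_2=o(1)$ in absolute value. It is sub-Gaussian with variance proxy $\|a\|_\infty$. By (1) and a union bound, $\max_n|\langle e,E^n\rangle|=o_P(1)$.

The Gaussian tail bound now gives, for any deterministic orthogonal projection $\Pi$ of rank at most two,

$$\max_n\|\Pi Z^n\|_2\le(1+o_P(1))\sqrt{2L}.\tag{5}$$

Together with (4), this proves the first claim. The usual asymptotics of Gaussian maxima also give $\max_n\langle e,Z^n\rangle=(1+o_P(1))\sqrt{2L}$.

**The cosine neighbor.** Bernstein's inequality gives

$$\max_n\Big|\sum_\mu w_\mu(G^n_\mu)^2-\|w\|_1\Big|=O_P(\sqrt L+L\|w\|_\infty)=o_P(\|w\|_1),$$

since $\|w\|_1\ge1/\|w\|_\infty\gg\sqrt L$. Also $\sum_\mu w_\mu(E^n_\mu)^2\le\|a\|_\infty\|w\|_1$. All the cosine denominators therefore agree up to a factor $1+o_P(1)$.

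Take $e=w\circ z/\|w\circ z\|_2$. It follows that $\langle e,Z^*\rangle=(1+o_P(1))\sqrt{2L}$. Apply (5) to the span of $e$ and $a\circ z$. The component of $\Pi Z^*$ orthogonal to $e$ must then be $o_P(\sqrt L)$. Hence $H_*=\sqrt{2L}\langle a\circ z,e\rangle+o_P(\kappa)$, and (4) finishes the proof. ∎

### A.2. Proof for Lemma 3.2

Put $p=\sum_i\pi_ip_i$ and $s_\sigma(z)=\sum_\mu\sigma_\mu z_\mu u_\mu$. Given $\sigma$, class $i$ has density $p_i(s_\sigma(z))$ with respect to $\gamma$. Below, $\|\cdot\|_{(q)}$ is the $q$-th moment norm under independent standard Gaussian $z,x$.

**Step 1: Average over the signs.** Let $v_\mu=(z_\mu u_\mu,x_\mu u_\mu)\in\mathbb R^{2r}$, and define

$$\Delta=\sum_\mu v_\mu v_\mu^\top-I_{2r},\qquad M=\sum_\mu|v_\mu|^4,\qquad \mathcal D=\tfrac12\sum_{\alpha,\beta}\Delta_{\alpha\beta}\partial_\alpha\partial_\beta.$$

Let $\Gamma$ be a fixed bounded function on $\mathbb R^{2r}$ with six bounded continuous derivatives. For $k=1,2,3$,

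$$\mathbb E_\sigma\Gamma(s_\sigma(z),s_\sigma(x))=\sum_{l<k}\frac1{l!}\int\mathcal D^l\Gamma\,d\gamma+O(|\Delta|^k+M).\tag{6}$$

To see this, replace the signs one at a time by standard Gaussians. The first three moments agree, so the total error is $O(M)$. Then apply Taylor's theorem on $[0,1]$ to $t\mapsto\mathbb E\,\Gamma(\mathcal N(0,I+t\Delta))$, whose $l$-th derivative is $\mathbb E\,\mathcal D^l\Gamma(\mathcal N(0,I+t\Delta))$.

Each entry of $\Delta$ is a sum of independent centered variables with sub-exponential norms $O(a_\mu)$. The function $M^{1/4}$ is a seminorm of $(z,x)$, with Lipschitz constant $O(\|a\|_\infty^{1/2})$ and mean $O(\|a\|_2^{1/2})$. Bernstein's inequality, Gaussian concentration and (1) give

$$\begin{aligned}\|\Delta\|_{(3L)}&=O(\sqrt L\|a\|_2+L\|a\|_\infty)=O(\kappa),\\ \|M\|_{(L)}&=O(\|a\|_2^2+L^2\|a\|_\infty^2)=o(\kappa^2).\end{aligned}\tag{7}$$

**Step 2: Small sets have stable probability.** Since $V$ is centered and white, Gaussian integration by parts shows that every derivative of $p-1$ of order at most two, including order zero, has $\gamma$-integral zero.

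Apply (6) with $k=3$ to $\Gamma=(p-1)\otimes(p-1)$, and call the left side $J(z,x)$. In each displayed term, some factor is differentiated at most twice, so the term vanishes. By (7),

$$\varepsilon^2:=\|J\|_{(L)}=O(\kappa^3)+o(\kappa^2)=o(\kappa^2).$$

Fix a query. Let $F_\sigma$ be the function in (3) for the candidate law $p(s_\sigma(x))\,\gamma(dx)$. The set $A_t=\{R<t\}$ has reference probability $t/N$. Hölder's inequality and $N^{1/L}=e$ give

$$\mathbb E_\sigma(F_\sigma(t)-t)^2=N^2\int_{A_t\times A_t}J\le N^2(t/N)^{2-2/L}\varepsilon^2\le e^2(1+t)^2\varepsilon^2.\tag{8}$$

**Step 3: Pass to the reference experiment.** For a fixed function $g$ of two labels, put $\Gamma_g=\sum_{ij}g(i,j)\pi_i\pi_j\,p_i\otimes p_j$. By (3),

$$\mathbb Eg(Y,Y^*)=N\,\mathbb E_\sigma\iint\Gamma_g(s_\sigma(z),s_\sigma(x))\left(1-\frac{F_\sigma(R(x))}N\right)^{N-1}d\gamma(x)\,d\gamma(z).$$

We claim that replacing $F_\sigma(R)$ by $R$ changes this by $o(\kappa)$. By (8), the event $|F_\sigma(t)-t|>(1+t)/2$ has probability $O(\varepsilon^2)$. Outside it, for $N\ge4$, the mean value theorem gives

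$$\left|(1-F_\sigma(t)/N)^{N-1}-(1-t/N)^{N-1}\right|\le e^{(1-t)/4}|F_\sigma(t)-t|.$$

Let $t_0=\min(N,1/\kappa)$. The function $\Gamma_g$ is bounded, and $R$ maps $N\,d\gamma(x)$ to Lebesgue measure. Ranks below $t_0$ therefore contribute an error $O(\varepsilon+t_0\varepsilon^2)=o(\kappa)$.

If $t_0=N$, there are no other ranks. Otherwise, use $|\Gamma_g|=O(p(s_\sigma(x)))$. The original integral over ranks above $t_0$ is at most a constant times

$$\mathbb E(1-F_\sigma(t_0)/N)^N=O(e^{-t_0/2}+\varepsilon^2)=o(\kappa).$$

The replaced integral over these ranks is $O(e^{-t_0})=o(\kappa)$. This proves the claim, and so

$$\mathbb Eg(Y,Y^*)=\mathbb E_0\mathbb E_\sigma\Gamma_g(s_\sigma(Z),s_\sigma(Z^*))+o(\kappa).\tag{9}$$

**Step 4: Expand at the neighbor.** Whatever the similarity, every function $h$ satisfies

$$\mathbb E_0|h(Z,Z^*)|\le\mathbb E_0\max_n|h(Z,Z^n)|\le N^{1/L}\|h\|_{(L)}=e\|h\|_{(L)}.\tag{10}$$

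Take $g$ to be the indicator of $(i,j)$ and use (6) with $k=1$. Equations (7), (9) and (10) give $\mathbb P(Y=i,Y^*=j)=\pi_i\pi_j+O(\kappa)$.

For the advantage, take $g(i,j)=\mathbf 1\{i=j\}/\pi_i-1$. Then $\Gamma_g=\sum_i\pi_iq_i\otimes q_i$ with $q_i=p_i-p$. We have $\int q_i\,d\gamma=0$ and $\int\nabla q_i\,d\gamma=b_i$. In (6) with $k=2$, the constant term vanishes and the linear term is

$$\sum_i\pi_i\sum_\mu z_\mu x_\mu\langle u_\mu,b_i\rangle^2=\sum_\mu a_\mu z_\mu x_\mu.$$

By (7) and (10), the remainder contributes $O(\kappa^2)=o(\kappa)$ to (9). ∎

### A.3. Proof for Lemma 3.3

Negating $\sigma$ and all labels preserves the features and $YY^*$, so we may condition on $Y=1$. Given also $Z=z$, the signs $\sigma_\mu$ are independent with means $\theta_\mu$. Given $\sigma$, a candidate with label $j$ has law $P_{\sigma,j}=\mathcal N(j\sigma\circ m,I)$. Its posterior average is $Q_j$. Fix a typical sequence of queries, so that $\|\theta\|_\infty\to0$.

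**Step 1: A hypercontractive bound.** Let $X=\tau\circ m+G$, where the signs $\tau_\mu$ are independent and $|\mathbb E\tau_\mu|\le1/2$. Suppose $\delta=4\|a\|_\infty\le1$. We claim that every bounded $g\ge0$ satisfies

$$\mathbb E\big(\mathbb E[g(X)\mid\tau]\big)^2\le\big(\mathbb Eg(X)^{1+\delta}\big)^{2/(1+\delta)}.\tag{11}$$

Since $1+\delta\le2$, this inequality tensorizes by Minkowski's integral inequality. It suffices to treat one coordinate, with $\mathbb Eg=1$. Put $D=\mathbb E[g\ln g]$.

The function $\varphi(x)=\mathbb E[\tau\mid X=x]$ has the form $\tanh(h+mx)$, so it is $|m|$-Lipschitz. Its two conditional means given $\tau$ differ by at most $2m^2$. By Gaussian concentration and Hoeffding's lemma, $\varphi(X)$ is sub-Gaussian with variance proxy $m^2(1+m^2)$. The variational formula for relative entropy then gives

$$\operatorname{Cov}(g,\tau)^2=\operatorname{Cov}(g,\varphi)^2\le2m^2(1+m^2)D.$$

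The left side of (11) equals $1+\operatorname{Cov}(g,\tau)^2/\operatorname{Var}\tau$, which is at most $1+\delta D$. Jensen's inequality gives $\mathbb Eg^{1+\delta}\ge e^{\delta D}$, so the right side is at least $1+\delta D$. This proves (11).

**Step 2: Pass to the reference experiment.** Use ranks relative to $Q=(Q_++Q_-)/2$, and put

$$F_{\sigma,j}(t)=\tfrac N2P_{\sigma,j}(R<t),\qquad F_j(t)=\tfrac N2Q_j(R<t).$$

Then $\mathbb E_\sigma F_{\sigma,j}=F_j$ under the posterior, and $F_+(t)+F_-(t)=t$. Apply (11) to the indicator of $\{R<t\}$ averaged over the mark, which takes values in $[0,1]$. For each fixed $t$,

$$\operatorname{Var}_\sigma F_{\sigma,j}(t)\le(N/2)^{2\delta/(1+\delta)}F_j(t)^{2/(1+\delta)}-F_j(t)^2\to0,$$

because $\delta L\to0$ by (1). Each $F_{\sigma,j}$ is monotone and each $F_j$ is 1-Lipschitz. Hence $F_{\sigma,j}-F_j\to0$ in probability, uniformly on bounded intervals.

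Given $\sigma$, the probability that $Y^*=j$ is

$$\int_0^N\left(1-\frac{F_{\sigma,+}(t)+F_{\sigma,-}(t)}N\right)^{N-1}dF_{\sigma,j}(t).$$

In the reference experiment, the same formula holds with $F_\pm$ in place of $F_{\sigma,\pm}$.

Fix $t_0$. On $[0,t_0]$, both integrands are uniformly $e^{-t}+o_P(1)$, and both measures have mass $O_P(1)$. Integration by parts gives $\int_0^{t_0}e^{-t}\,d(F_{\sigma,j}-F_j)=o_P(1)$. Beyond $t_0$, both integrals are at most $e^{-t_0}+o_P(1)$. Letting $t_0\to\infty$ and using bounded convergence shows that the conditional means of $Y^*$ in the two experiments differ by $o(1)$.

**Step 3: Linearize the posterior.** We have $dQ_+/dQ_-=e^{2\Psi}$, where

$$\Psi(x)=\sum_\mu\operatorname{artanh}\big(\theta_\mu\tanh(m_\mu x_\mu)\big).$$

The reference candidates are independent. Given all features and marks, the mean of $Y^*$ is therefore $\tanh\Psi(Z^*)$. It remains to prove that $\max_n|\Psi(Z^n)-H_n|=o_P(1)$.

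Put $v=\theta\circ m$ and write $\Psi(x)=\langle v,x\rangle+\sum_\mu\psi_\mu(x_\mu)$. Direct differentiation gives

$$\left|\frac d{dy}\operatorname{artanh}(\theta\tanh y)-\theta\right|\le|\theta|\tanh^2y\le|\theta|\min(1,|y|).$$

Thus $\psi_\mu$ is odd, is $|\theta_\mu m_\mu|$-Lipschitz, and satisfies $|\psi_\mu(x)|\le|\theta_\mu|a_\mu x^2/2$.

Under $Q_j$, oddness shows that the mean of $\psi_\mu$ is $j\theta_\mu\mathbb E\psi_\mu(m_\mu+G_\mu)$. Since $\mathbb E\psi_\mu(G_\mu)=0$, the Lipschitz bound makes this at most $\theta_\mu^2a_\mu$ in absolute value. These bounds sum to $\|v\|_2^2=o(1)$. The terms are independent under $Q_j$, with sub-exponential norms $O(|\theta_\mu|a_\mu)$. Bernstein's inequality and a union bound give

$$\max_n\Big|\sum_\mu\psi_\mu(Z^n_\mu)\Big|\le o(1)+O_P\big(\|\theta\|_\infty(\kappa+L\|a\|_\infty)\big)=o_P(1).$$

Finally, $v_\mu=(1+o(1))a_\mu z_\mu$ uniformly for typical queries, so $\|v-a\circ z\|_2=o(\|a\|_2)$. By (5), $\max_n|\langle v,Z^n\rangle-H_n|=o_P(1)$. ∎

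### A.4. Proof for Lemma 4.2

Fix $\mu$ and write $\alpha=a_\mu$, which tends to zero uniformly by (1). If $\alpha=0$, the feature is independent of the labels and the claims are trivial.

Otherwise, after rescaling by a factor $1+O(\alpha)$, the feature has the form $\zeta+g$. Here $g$ is standard Gaussian and independent of $(\zeta,\widetilde Y)$. Also $\mathbb E\zeta=0$, and $\zeta/\sqrt\alpha$ has bounded sub-Gaussian norm given each label. Rescaling does not change any $f$-MI. With $h_j=\mathbb E[\zeta\mid\widetilde Y=j]$,

$$\sum_j\widetilde\pi_jh_j=0,\qquad \sum_j\widetilde\pi_jh_j^2=(1+O(\alpha))\widetilde a_\mu\asymp\alpha.$$

The conditional density with respect to $\gamma$ is $f_j(x)=\mathbb E[e^{\zeta x-\zeta^2/2}\mid\widetilde Y=j]$. Let $\bar f=\sum_j\widetilde\pi_jf_j$. For $|x|\le\alpha^{-1/4}$, Taylor's theorem gives

$$\bar f(x)=1+O(\alpha(1+x^2)),\qquad \frac{f_j(x)}{\bar f(x)}-1=h_jx+O(\alpha(1+x^2)).$$

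The remaining values of $x$ have probability $O(\alpha^2)$ by an eighth-moment bound, and $f_j/\bar f\le1/\widetilde\pi_j$ everywhere.

Integrate $t\ln t-t+1=(t-1)^2/2+O(|t-1|^3)$ and $|t-1|/2$ at $t=f_j/\bar f$. This gives

$$I(Z_\mu;\widetilde Y)=\frac12\sum_j\widetilde\pi_jh_j^2+O(\alpha^{3/2}),\qquad I_{\rm TV}(Z_\mu;\widetilde Y)=\frac{\mathbb E|g|}2\sum_j\widetilde\pi_j|h_j|+O(\alpha).$$

The first formula proves the first claim. For two classes, $\widetilde a_\mu=\lambda_+\alpha$, and $\sum_j\widetilde\pi_j|h_j|$ is a fixed positive multiple of $(\sum_j\widetilde\pi_jh_j^2)^{1/2}$. This proves the second. ∎
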